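# The Exact Error of Generative Networks and Their Ensembles on Data with Many Disconnected Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled datasets often consist of many separated classes. Luzi, Balestriero and Baraniuk showed that a continuous generator covering such data has a positive probability of sampling outside it. We determine how small this probability can be. For Lipschitz generators with any fixed latent dimension and any regular latent density, we find the optimum up to a factor $1+o(1)$ as the classes become numerous, uniformly in the Lipschitz constant. It is the average of a single packing function. In latent dimension two we compute this function by proving a honeycomb theorem for walls of any thickness, with no convexity or connectedness assumption on the cells. This gives closed formulas for the best generator and for the best ensemble.

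## 1 Introduction

Generative networks such as GANs [2] turn a latent vector into a sample by applying a continuous map. This is a poor match for data whose classes lie far apart. A latent path from an image of a ship to an image of a frog must pass through outputs that are neither. Theorem 1 of Luzi et al. [1] makes this precise: a generator that reaches several components of the data leaves the data with positive probability.

That theorem does not say whether the probability is negligible or close to one. Later work gives lower bounds in terms of the Lipschitz constant [4, 5, 6], and an order of magnitude when that constant tends to infinity [8]. We study the regime in which there are many more classes than latent dimensions. Its optimal latent geometry was left open in [6], where it was explored numerically for a two-dimensional latent space. Tanielian et al. [4] had remarked that finding the best separation of the classes would extend the honeycomb theorem. We prove such an extension.

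Our contributions are the following.

- We find the least probability of leaving the data, with matching upper and lower bounds, in every fixed latent dimension (Section 3.2). The latent distribution need not be Gaussian.
- We prove that regular hexagons are the densest arrangement of planar sets of given area at any prescribed mutual distance (Section 3.3). This makes the error explicit in latent dimension two and gives the limiting optimal precision in the setting of [6].
- In the same dimension, we show that the best ensemble of $m$ generators, with $m$ much smaller than the number of classes, matches one generator whose Lipschitz constant is $\sqrt m$ times larger (Section 4).

The proofs are in the supplementary material that follows the references.

## 2 Background and Related Work

### 2.1 Generative networks

A generator is a map $G:\mathbb R^\ell\to\mathbb R^p$, which we take to be $L$-Lipschitz. The latent vector $z$ has distribution $P_z$ with density $f$. The generated and data distributions are $P_G$ and $P_{\mathcal X}$. The *precision* of $G$ is the mass $P_G(\mathcal X)$ that it gives to the data set $\mathcal X$.

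Let $f_R^+$ and $f_R^-$ be the step functions given by the supremum and infimum of $f$ on each cube of the grid $R\mathbb Z^\ell$. We assume that $f$ is *regular*, meaning $\int(f_R^+-f_R^-)\to0$ as $R\to0$. Such densities are bounded. Gaussians, finite Gaussian mixtures and the uniform density on a cube are regular.

We write $|A|$ for Lebesgue measure and $A^u$ for the open $u$-neighborhood of $A$.

### 2.2 Earlier bounds

**Precision.** For Gaussian latents, Tanielian et al. [4] and Salmona et al. [5] derive dimension-free bounds from Gaussian isoperimetry. Tam et al. [9] give related bounds on Jacobian moments. Issenhuth et al. [6] use the Gaussian multi-bubble theorem [7] to treat $K\le\ell+1$ classes. Wang [8] identifies the rescaled Wasserstein error, as $L\to\infty$, with an interface area, which has order $K^{1/\ell}$ for fixed $\ell$. Our results have the exact constant and hold for all $L$. The passage from uniform to general densities follows Zador's method in quantization [15].

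**Honeycombs.** For convex cells, the optimality of hexagons follows from the classical polygon method of L. Fejes Tóth [12]. Hales [10] removed convexity for walls of zero thickness. We borrow his way of transferring length between neighbors according to their numbers of sides and the areas cut off by chords. We also use his reflection and Dido estimates.

The closest work on thick walls is that of Bucur and Fragalà [11] on Cheeger clusters. They apply Hales's inequality to inner parallel curves and estimate the empty space between cells separately, and we split the area in the same way. Their problem corresponds to one particular wall thickness, and its cells may be taken connected. Preimages under a generator can have many pieces, so we need a stronger form of Hales's inequality and an argument that controls small pieces.

## 3 Continuous generative networks lose a computable fraction of their samples

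### 3.1 Separated data model

**Definition 1 (Separated data model).** The data set $\mathcal X\subset\mathbb R^p$ is a union of closed connected sets $\mathcal X_1,\dots,\mathcal X_K$ at mutual distance at least $\Delta>0$. We put $\varepsilon=\Delta/L$.

A constant generator can stay inside $\mathcal X$, so mode collapse must be excluded. We do this by bounding the generated mass of each class:
$$
\operatorname{err}(\varepsilon,\mu)=\inf\big\{P_G(\mathbb R^p\setminus\mathcal X):\ P_G(\mathcal X_k)\le\mu\text{ for all }k\big\}.
$$
The infimum runs over all $p$, $K$, data sets as in Definition 1, and $L$-Lipschitz generators. For $K$ equally likely classes, the choice $\mu=1/K$ says that no class is oversampled.

A finite family of compact sets is *$s$-separated* if its members are at mutual distance at least $s$.

**Lemma 1.** *The number $1-\operatorname{err}(\varepsilon,\mu)$ is the supremum of $P_z(\bigcup_kA_k)$ over $\varepsilon$-separated families with $P_z(A_k)\le\mu$. The infimum defining $\operatorname{err}$ is unchanged if $\mathcal X$ is required to be the vertex set of a regular simplex.*

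### 3.2 The least error is the average of one packing function

For $s>0$ define
$$
\psi_\ell(s)=1-\sup\frac{|\bigcup_iA_i|}{(R+s)^\ell}.
$$
The supremum runs over $R>0$ and $s$-separated families in $[0,R]^\ell$ with all $|A_i|\le1$. Put $\psi_\ell(0)=0$. Thus $\psi_\ell(s)$ is the least fraction of space taken up by walls of thickness $s$.

**Lemma 2.** *The function $\psi_\ell$ is nondecreasing, and $\psi_\ell(\lambda s)\le\lambda^\ell\psi_\ell(s)$ for $\lambda\ge1$. If $\omega_\ell$ is the volume of the unit ball, then*
$$
1-\big(1+\omega_\ell^{1/\ell}s/2\big)^{-\ell}\le\psi_\ell(s)\le1-(1+s)^{-\ell}.
$$

**Theorem 1 (Least probability of leaving the data).** *Fix $\ell$ and a regular density $f$. As $\mu\to0$, uniformly in $\varepsilon>0$,*
$$
\operatorname{err}(\varepsilon,\mu)=(1+o(1))\;\mathbb E_{z\sim P_z}\,\psi_\ell\Big(\varepsilon\,\big(f(z)/\mu\big)^{1/\ell}\Big).
$$

The same quantity bounds the error of every generator, whether it collapses or not.

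**Corollary 1.** *If $P_{\mathcal X}(\mathcal X_k)\le\mu$ for all $k$, then every $L$-Lipschitz generator satisfies $d_{\rm TV}(P_G,P_{\mathcal X})\ge\operatorname{err}(\varepsilon,\mu)$.*

The bounds in Lemma 2 coincide for $\ell=1$. We now compute $\psi_2$. For $\ell\ge3$ we do not obtain a closed form.

### 3.3 In two latent dimensions, hexagons are optimal for every Lipschitz constant

Throughout, $c=12^{1/4}$. The regular hexagon of unit area has perimeter $2c$ and inradius $1/c$.

**Theorem 2 (Honeycomb theorem for thick walls).** *Let $s>0$, let $A_1,\dots,A_N$ be an $s$-separated family in $\mathbb R^2$, and let $A$ be its union. Then*
$$
|A^s\setminus A|\ \ge\ \Big(\big(1+cs/2\big)^2-1\Big)\sum_{i=1}^N\min(1,|A_i|).
$$

The constant is optimal for every $s$. Letting $s\to0$ recovers the honeycomb theorem for periodic tilings with piecewise smooth edges. Letting $s\to\infty$ recovers Thue's theorem on the densest packing of equal discs.

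Define
$$
\Psi(b)=\frac2{b^2}\Big(\log(1+b)-\frac b{1+b}\Big).
$$

**Corollary 2.** *We have $\psi_2(s)=1-(1+cs/2)^{-2}$. If $P_z=\mathcal N(0,I_2)$, then as $\mu\to0$, uniformly in $\varepsilon$,*
$$
\operatorname{err}(\varepsilon,\mu)=(1+o(1))\big(1-\Psi(b)\big),\qquad b^2=\frac{\sqrt3\,\varepsilon^2}{4\pi\mu}.
$$

For example, if $\mu=1/K$ and $L=\Delta\sqrt K$, the least error tends to about $0.347$. The dimension-free bounds, of order $\varepsilon\sqrt{\log K}$, tend to zero in this case.

Following [6], call $G$ *well balanced* if it gives the same mass to all $K$ classes.

**Theorem 3 (Optimal precision).** *Let $P_z=\mathcal N(0,I_2)$, $K\to\infty$ and $\varepsilon\sqrt K\to t\in(0,\infty)$. The supremum of the precision over separated data with $K$ classes and well-balanced generators tends to $\Psi(b)$, where $b>0$ is the unique solution of*
$$
\log(1+b)-\frac b{1+b}=\frac{\sqrt3\,t^2}{8\pi}.
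$$
*The same limit holds when the data are $K$ points at mutual distance $\Delta$.*

## 4 Ensembles of generators

### 4.1 An ensemble vs. a single generator

An ensemble samples from its $j$-th generator with probability $w_j$. With one member per class, disconnectedness causes no error [1, 3]. We consider much smaller ensembles. Define $\operatorname{err}_m(\varepsilon,\mu)$ as before, with $P_G=\sum_{j=1}^mw_jP_{G_j}$. Each $G_j$ is $L$-Lipschitz, the weights are arbitrary, and members may share classes.

**Theorem 4 (Least error of an ensemble).** *Let $P_z=\mathcal N(0,I_2)$. As $m\mu\to0$, uniformly in $\varepsilon$,*
$$
\operatorname{err}_m(\varepsilon,\mu)=(1+o(1))\big(1-\Psi(b)\big),\qquad b^2=\frac{\sqrt3\,\varepsilon^2}{4\pi m\mu}.
$$

Since $1-\Psi(b)\sim4b/3$ as $b\to0$, a small optimal error with $\mu=1/K$ is about $0.495\,(\Delta/L)\sqrt{K/m}$. Halving it takes four times as many generators.

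### 4.2 Relation to other architectures

A conditional GAN with $m$ labels is an ensemble with shared parameters [1], so it obeys the lower bound in Theorem 4. A Gaussian mixture GAN with nondegenerate covariances has a regular latent density. Theorem 1 therefore gives its least error for each fixed mixture.

# Supplementary material

## A Proofs for Sections 3.1 and 3.2

**Proof of Lemma 1.** As observed in [4], the closed sets $G^{-1}(\mathcal X_k)$ are at mutual distance at least $\varepsilon$. Intersecting them with large balls gives one inequality.

Conversely, take an $\varepsilon$-separated family. Dilate it by a factor slightly above $1$ and trim it with half-spaces. This makes all distances exceed $\varepsilon$, at an arbitrarily small loss of mass and with no mass increased. Equal masses can be kept equal.

Send $A_k$ to $\Delta e_k/\sqrt2\in\mathbb R^K$. This map has Lipschitz constant below $L$. By Kirszbraun's theorem it extends, with the same constant, to a map from $\mathbb R^\ell$ into the affine hull of these points. Add $\delta\operatorname{dist}(z,\bigcup A_k)(1,\dots,1)$ with $\delta>0$ small. The result is $L$-Lipschitz, and the preimage of the $k$-th vertex is exactly $A_k$. ∎

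**Proof of Lemma 2.** Monotonicity is immediate, and a single unit cube gives the upper bound.

Put $r=s/2$ and $A=\bigcup A_i$. The sets $A_i^r$ are disjoint and lie in a cube $B$ of side $R+s$. Since $|A_i|\le1$, Brunn–Minkowski gives $|A_i^r|\ge(1+\omega_\ell^{1/\ell}r)^\ell|A_i|$. This proves the lower bound.

Let $g=\operatorname{dist}(\cdot,\mathbb R^\ell\setminus A^r)$. Kneser's lemma [14] states that $|\{0<g<\lambda r\}|\le\lambda^\ell|\{0<g<r\}|$. Since $g\ge r$ on $A$, passing to the sets $A_i\cap\{g\ge\lambda r\}$ removes volume at most $(\lambda^\ell-1)|B\setminus A|$. The new sets are $\lambda s$-separated and lie at distance at least $\lambda r$ from $\partial B$. Hence $\psi_\ell(\lambda s)\le\lambda^\ell|B\setminus A|/|B|$. ∎

**Proof of Theorem 1.** Put $t=\varepsilon\mu^{-1/\ell}$ and $R=\mu^{1/(2\ell)}$, so that $\varepsilon/R=tR$. Let $\Gamma(y)=y\,\psi_\ell(ty^{1/\ell})$ and $I=\int\Gamma(f)$.

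By Lemma 2, $\Gamma(y')\le(y'/y)^2\Gamma(y)$ for $y'\ge y>0$. Therefore, for $0\le y\le y'\le\sup f$,
$$
0\le\Gamma(y')-\Gamma(y)\le2(y'-y)\psi_\ell(ty'^{1/\ell})\le C\min(1,t)(y'-y).
$$
Lemma 2 also gives $I\ge C^{-1}\min(1,t)$, with $C$ depending only on $f$ and $\ell$. Thus $\int\Gamma(f_R^\pm)=(1+o(1))I$, uniformly in $t$.

For the lower bound, take a family as in Lemma 1, with union $A$. On a grid cube $Q$ where $f_R^->0$ we have $|A_k\cap Q|\le\mu/f_R^-$. By scaling,
$$
|A\cap Q|\le\big(1-\psi_\ell(t(f_R^-)^{1/\ell})\big)(R+\varepsilon)^\ell.
$$
Summing $f_R^-|Q\setminus A|$ over the cubes gives
$$
\operatorname{err}\ge\int\Gamma(f_R^-)-\big((1+tR)^\ell-1\big).
$$

For the upper bound, assume $tR<1$ and take a cube with $f_R^+>0$. Repeat a nearly optimal family periodically, scaled to have separation $\varepsilon$ and volumes at most $\mu/f_R^+$. Some translate of this pattern has at least its average density in the concentric cube of side $R-\varepsilon$. Keep its intersection with that cube. Doing this in more and more cubes gives
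$$
\operatorname{err}\le\int\Gamma(f_R^+)+\ell tR\int f_R^+.
$$

If $t\le R^{-1/2}$, then $tR\le R^{1/2}\min(1,t)$ and the theorem follows. For larger $t$, both $\operatorname{err}$ and $I$ lie between $1$ and their values at $t=R^{-1/2}$, and those values tend to $1$. ∎

**Proof of Corollary 1.** We have
$$
d_{\rm TV}\ge\sum_k\big(P_{\mathcal X}(\mathcal X_k)-P_G(\mathcal X_k)\big)_+\ge1-\sum_k\min\big(\mu,P_G(\mathcal X_k)\big).
$$
Trim each preimage to mass $\min(\mu,P_G(\mathcal X_k))$ and apply Lemma 1. ∎

## B Proof of Theorem 2

Put $r=s/2$ and let $\mathcal H$ denote one-dimensional Hausdorff measure. The *bulge* $\beta(\gamma)$ of an oriented rectifiable arc is the signed area enclosed by $\gamma$ followed by the chord back to its start. We use the coarea formula for distance functions and the following classical facts.

- **Isoperimetry and Dido.** A closed rectifiable curve of length $P$ and signed area $a$ has $P^2\ge4\pi|a|$. An arc $\gamma$ of length $l$ has $l^2\ge2\pi|\beta(\gamma)|$.
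- **Wulff.** Let $M$ be a convex body containing $0$, with support function $h_M$. A closed rectifiable curve with signed area $a>0$ and right-hand unit normal $\nu$ has $\int h_M(\nu)\ge2\sqrt{|M|a}$. For non-simple curves, apply the usual inequality to the superlevel sets of the winding number.
- **Sz.-Nagy [13].** Let $U$ be a bounded simply connected domain and $g(u)=|\{x\in U:\operatorname{dist}(x,\partial U)<u\}|$. Then $g(u)+\pi u^2$ is concave from $u=0$ up to the inradius. If $\partial U$ is a Jordan curve of length $P$, then $g(u)\le Pu$.

We first prove four lemmas and then apply them to an extremal family.

### B.1 An inequality for one curve

Note that $c=1.86120\ldots$ and $c^2=2\sqrt3$. Set
$$
\eta=0.175,\qquad\tau(x)=\max\big(-0.3,\min(x,0.3)\big),
$$
$$
h_0(a)=\min\{2ca,\ 2c+0.9(a-1),\ 2c+0.9\}.
$$
The next lemma is a variant of [10, Theorem 4]. It allows part of the curve to belong to no side, and it gains from area above $1$.

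**Lemma 3.** *Take a positively oriented Jordan curve of length $P$ enclosing area $a\ge1/64$. Mark $n\ge0$ nonoverlapping arcs $\gamma_e$ on it. An arc may be a point or the whole curve. Let $P_0$ be the unmarked length, and put*
$$
\Phi=P+c\sum_e\tau(\beta(\gamma_e))+0.06(n-6).
$$
*Then (i) $\Phi\ge2\sqrt{\pi\min(a,2)}-0.36$, and (ii) $\Phi+\eta P_0\ge h_0(a)$.*

*Proof.* Let $\gamma_e$ have length $l_e$, chord length $d_e$ and bulge $\beta_e$. Put $\beta=\sum\beta_e$ and $\beta_-=\sum\max(-\beta_e,0)$. Reflecting the arcs of negative bulge in their chords gives
$$
P^2\ge4\pi(a+2\beta_-).\tag{1}
$$
By Dido's inequality, $|\tau(\beta_e)|\le\sqrt{0.3|\beta_e|}\le l_e\sqrt{0.3/(2\pi)}$. Hence
$$
\Phi\ge0.593P-0.36.\tag{2}
$$
Let $y=2\sqrt{\pi\min(a,2)}<5.014$. If $P>8.48$, then (2) gives (i) and (ii). If $P\le8.48$, then $P+y<8\pi/c$, and (1) gives
$$
P-y\ge\frac{8\pi\beta_-}{P+y}\ge c\beta_-.\tag{3}
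$$
This proves (i), which implies (ii) for $a\ge2$.

*Reduction to $a=1$.* Now let $a\le2$ and $P\le8.48$. A concave function dominates $h_0$ on $[1/64,2]$ if it does so at the three points $1/64$, $1$ and $2$.

If $n=0$, this test applies to the lower bound $2.35\sqrt{\pi a}-0.36$. So let $n\ge1$. By (1),
$$
\Phi\ge P-0.0741P^2+0.93a-0.3,
$$
which is concave in $P$. At $P=8.48$ it exceeds $2.85+0.93a\ge h_0(a)$. At $P=4.9\sqrt a$ it exceeds $4.9\sqrt a-0.85a-0.3$, which passes the three-point test. We may therefore assume $P<4.9\sqrt a$.

We prove (ii) with $\tau(x)$ lowered to $\min(x,0.3)$. Under dilations of the marked curve, the left side is then concave in $a$. By (3) it dominates $h_0$ at $a=1/64$ and $a=2$. Only $a=1$ remains.

*The case $a=1$.* Put $k=6-n\le5$ and suppose that
$$
P+\eta P_0+c\sum_e\min(\beta_e,0.3)<2c+0.06k.\tag{4}
$$
Since $P<4.9$, (1) gives $P\ge2\sqrt\pi+2.976\beta_-$. Thus
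$$
1.114\beta_-+c\sum_{\beta_e>0}\min(\beta_e,0.3)<0.1776+0.06k.
$$
It follows that $k\ge-2$, that every $\beta_e<0.3$, and that
$$
-0.16-0.054\max(k,0)<\beta<0.26.\tag{5}
$$

Replace each marked arc by its chord. The new curve has signed area $1-\beta$ and length $P-E$, where $E=\sum(l_e-d_e)$. Let $M$ be the disc of radius $1+\eta$ about $0$, cut by the half-planes $\langle x,\nu_e\rangle\le1$, where $\nu_e$ runs over the right-hand normals of the nonzero chords. Wulff's inequality gives
$$
P-E+\eta P_0\ge q\sqrt{1-\beta},\qquad q=2\sqrt{|M|}.
$$
The directions within angle $\varphi$ of some $\nu_e$ have measure at most $2n\varphi$. Therefore
$$
|M|\ge n\int_0^{\pi/n}\min(1.175,\sec\varphi)^2\,d\varphi.
$$
For $n\ge6$ the right side is $n\tan(\pi/n)$. For $n\le5$ it is the area of the disc minus $n$ caps, which is at least $4.3373-0.14625n$. These values give
$$
q-2c\ge0.074k\quad(1\le k\le5),\qquad q-2c\ge0.051k\quad(-2\le k\le0).
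$$
With $\zeta=\sqrt{1-\beta}-1$, inequality (4) now implies
$$
(q-2c)(1+\zeta)-0.06k+E-c\zeta^2<0.\tag{6}
$$

Suppose first that $k\ge1$ and $\beta<0$. By (5), $0<\zeta<0.08+0.027k$. The left side of (6) is at least $0.014k+0.074k\zeta-1.862\zeta^2$. This is concave in $\zeta$ and positive at $0$. At the right endpoint it exceeds $0.00064k^2+0.01187k-0.01192>0$. This contradicts (6).

In the other cases $0.86<1+\zeta<1.08$, so $(q-2c)(1+\zeta)\ge0.06k$. Then (6) gives
$$
E<c\zeta^2=\frac{c\beta^2}{(2+\zeta)^2}\le0.54\beta^2.\tag{7}
$$
By (4) and (5), $P<4.023-c\max(\beta,0)$. Apply Dido's inequality to the straightened curve with one chord removed. This gives
$$
l_e\le P-\sqrt{2\pi(1-\beta)}<4.023-\sqrt{2\pi}<1.52.
$$
By convexity, $\sum l_e^3\le2(1.52)^3+(0.99)^3<8$.

Parametrize $\gamma_e$ by arclength as $(x,y)$, with its chord on the first axis. Then $\int y'^2\le2\int(1-x')=2(l_e-d_e)$. By Wirtinger's inequality,
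$$
\beta_e^2=\Big(\int yx'\Big)^2\le l_e\int y^2\le\frac2{\pi^2}l_e^3(l_e-d_e).
$$
Cauchy–Schwarz gives $\beta^2\le16E/\pi^2$, so $E\ge0.61\beta^2$. This contradicts (7). ∎

### B.2 Pairing the sides of neighboring cells

A *node* is a point or a closed Jordan domain with rectifiable boundary. A point node is regarded as its own boundary.

**Lemma 4.** *Take finitely many colored nodes, any two of which meet in at most one point, lying on both boundaries. Suppose that nodes of different colors are at distance at least $2r$. Call a point of a node a contact point if it is at distance $2r$ from a node of another color.*

*For every $\delta>0$, one can mark $n_Q$ nonoverlapping, positively oriented arcs on the boundary of each node $Q$ so that*
$$
\sum_Q(n_Q-6)\le0,\qquad\sum_{\text{marked }\gamma}\tau(\beta(\gamma))\le0,
$$
*and the unmarked contact points have total length less than $\delta$.*

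*Proof.* A *rung* is a segment of length $2r$ joining nodes of different colors. Its interior meets no node.

Two rungs cannot cross. If they did, each pair of opposite sides of the quadrilateral they span would have total length below $4r$. In at least one of these two pairs, both sides join different colors, which is impossible.

Only finitely many points belong to two nodes. On each boundary, choose a finite subset of the other contact points that is $\delta'$-dense among them in arclength. Choose a rung at each chosen point. Assign every rung endpoint to one node containing it. Inside each domain, join a center to its assigned endpoints by disjoint spokes. Contracting these stars gives a plane multigraph without loops, whose vertices are the nodes.

A *bigon* is a bounded face that is a disc bounded by two edges. Group the edges into maximal chains in which consecutive edges bound a bigon. No chain is cyclic, because there is an unbounded face. Keeping one edge per chain leaves no bigon. By Euler's formula, the number of chains is at most three times the number of nodes.

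Consider a bigon with rungs $xy$ and $x'y'$, where $x,x'\in Q$ and $y,y'\in Q'$. It contains an arc $\gamma$ of $\partial Q$ between $x$ and $x'$, and an arc $\gamma'$ of $\partial Q'$ between $y$ and $y'$. If $x=x'$ we take $\gamma$ to be that point, and likewise for $\gamma'$. These arcs and the two rungs bound a Jordan domain $U$.

The function $\operatorname{dist}(\cdot,\gamma)$ is at least $2r$ on $\gamma'$, so it increases at unit speed along both rungs. For $0<u<2r$, its level set at $u$ separates $\gamma$ from $\gamma'$ in $\overline U$. It therefore contains a continuum joining the points $x_u,x_u'$ at level $u$ on the two rungs. By the coarea formula,
$$
|U|\ge\int_0^{2r}|x_u-x_u'|\,du\ge2r\,|x_r-x_r'|.\tag{8}
$$

For each chain, concatenate these arcs into one marked arc $\bar\gamma$ on $\partial Q$ and one marked arc $\bar\gamma'$ on $\partial Q'$. A chain with one edge gives two points. The count of chains gives $\sum(n_Q-6)\le0$.

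By Green's formula, $\beta(\bar\gamma)+\beta(\bar\gamma')+\sum|U|$, with the sum over the bigons of the chain, is a signed area of the quadrilateral formed by the first and last rungs and the two chords. That area is the cross product of the two bimedians, one of which has length at most $2r$. It is thus at most $2r$ times the distance between the midpoints of the end rungs. By (8) and the triangle inequality, $\beta(\bar\gamma)+\beta(\bar\gamma')\le0$. Since $\tau$ is odd and nondecreasing, the second claim follows.

Every assigned endpoint is marked. So, with finitely many exceptions, each unmarked contact point is within arclength $\delta'$ of an end of a marked arc. Their total length is at most $12\delta'$ times the number of nodes. ∎

### B.3 Two lower bounds on area

**Lemma 5.** *Let $A$ be closed and let $F\subset A$ be Borel. Suppose each $x\in F$ has a unit vector $\nu_x$ such that the open disc of radius $R$ about $x+R\nu_x$ misses $A$. For $0<u<R$, the points $x+u\nu_x$ are at distance $u$ from $A$ and form a set of length at least $(1-u/R)\mathcal H(F)$. In particular,*
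$$
|F^t\setminus A|\ge t(1-t/R)\,\mathcal H(F)\qquad(0<t<R).
$$

*Proof.* For $x,y\in F$ the hypothesis gives $\langle\nu_x,y-x\rangle\le|x-y|^2/(2R)$. Adding the symmetric inequality shows that
$$
|x+u\nu_x-y-u\nu_y|\ge(1-u/R)|x-y|.
$$
This proves the length bound, and the coarea formula gives the area bound. ∎

Let $E\subset\mathbb R^2$ be closed with bounded complement. The components of $E^r$ are its *clusters*. There are finitely many, and exactly one is unbounded. The *core* of a cluster $C$ is $E\cap C$. Different cores are at distance at least $2r$.

**Lemma 6.** *Suppose there are $n\ge1$ bounded clusters. Suppose also that, for each cluster $C$, all the other clusters lie in one component $Z_C$ of $\mathbb R^2\setminus C$. Then the open sets $\widehat C=\mathbb R^2\setminus Z_C$ are connected and pairwise disjoint, and $Z=\bigcap_CZ_C$ satisfies*
$$
|Z|\ge(2\sqrt3-\pi)r^2(n-1).
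$$

*Proof.* Removing one complementary component of a connected set leaves a connected set, so $\widehat C$ is connected. It contains $C$ and misses every other cluster $C'$. Hence it lies in $Z_{C'}$, which proves disjointness.

Exhaust each cluster $C$ by connected finite unions $D_C$ of closed discs, each union containing the previous one in its interior. At each stage use one radius $\rho<r$ for all clusters, with $\rho\to r$, and put the set $F$ of all centers in general position.

Let $U_C$ be the component of $\mathbb R^2\setminus D_C$ containing $Z_C$. On the sphere, the closures of $U_C$ decrease to a continuum that contains $Z_C$ and misses $C$. So $U_C$ decreases to $Z_C$, and it is eventually bounded if $C$ is the unbounded cluster. Thus $U=\bigcap U_C$ is eventually a disc with $n$ holes, and $|U|\to|Z|$.

For $\rho\le u<2\rho/\sqrt3$, let $U_u=\{x\in U:\operatorname{dist}(x,F)>u\}$. Its boundary consists of circular arcs. Call a corner *long* if its two centers are at least $2\rho$ apart, and let $k(u)$ count the long corners. As $u$ grows, the boundary changes in three ways.

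- Two discs touch. The Euler characteristic $\chi(U_u)$ rises by $1$, and two long corners appear.
- Two corners merge at the circumcenter of an obtuse triangle of centers. The new corner belongs to the longest side.
- A component with three corners vanishes at the circumcenter of an acute triangle. Then $\chi(U_u)$ falls by $1$.

A triangle with all sides at least $2\rho$ has circumradius at least $2\rho/\sqrt3$. So the second event does not decrease $k$, and the third decreases it by at most $2$. Hence $k(u)-2\chi(U_u)$ never falls below its initial value, which is at least $2n-2$.

Put $\varphi=\arccos(\rho/u)\le\pi/6$. The boundary turns positively at every corner, and by at least $\pi-2\varphi$ at a long corner. By Gauss–Bonnet, a component with perimeter $P$, with $k$ long corners and with Euler characteristic $\chi\le1$ satisfies
$$
P/u\ge k(\pi-2\varphi)-2\pi\chi.
$$
If $k\ge3\chi$, this gives $P/u\ge(k-2\chi)(\pi-6\varphi)$. Otherwise $\chi=1$ and $k\le2$, and the same bound is trivial. Summing over components and integrating,
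$$
|U|\ge(2n-2)\int_\rho^{2\rho/\sqrt3}u\big(\pi-6\arccos(\rho/u)\big)\,du=(n-1)(2\sqrt3-\pi)\rho^2.\qquad∎
$$

### B.4 The extremal family

Set $\sigma=\min(c^2r,0.36)$ and $\kappa=2c+\sigma<4.083$. Define
$$
h(a)=\min\{\kappa a-\sigma,\ 2c+0.9(a-1),\ 2c+0.9\},\qquad v(a)=c^2r^2+rh(a).
$$
Then $h\le h_0$. The function $v$ is concave and nondecreasing with $v(0)\ge0$, so it is subadditive. Since $v(1)=(1+cr)^2-1$,
$$
v(a)\ge\big((1+cr)^2-1\big)\min(1,a).
$$

Fix $N$. A *configuration* is a $2r$-separated family $A_1,\dots,A_N$ with nonempty union $A$. Members may be empty, and we call $i$ the color of $A_i$. Put $Y=\mathbb R^2\setminus A^{2r}$ and $d=(4-2\sqrt3)r$. Define
$$
\Omega(A)=\{x\notin A:\operatorname{dist}(x,Y)>d\},\qquad W=|\Omega(A)|,\qquad V=\sum_{A_i\ne\emptyset}v(|A_i|).
$$
We have $A^r\setminus A\subset\Omega(A)\subset A^{2r}\setminus A$. In particular $W\ge\pi r^2$ by Brunn–Minkowski.

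Theorem 2 follows if $V\le W$ for every configuration. Suppose instead that $\lambda=\sup V/W>1$. This supremum is finite because $v$ is bounded.

**Step 1: the supremum is attained.** If $A^{2r}$ is disconnected, splitting the configuration preserves the total $W$ and does not decrease the total $V$. So there is a maximizing sequence with $A^{2r}$ connected and $W\le V\le Nv(2)$.

For such a configuration, the projection of $A^{r/2}$ to the line of a diameter has length at least $\operatorname{diam}(A)/4$. Each perpendicular line meeting $A^{r/2}$ contains length at least $r/2$ of $A^r\setminus A$. Hence the diameters are bounded.

After translations, a subsequence converges color by color in the Hausdorff metric. The areas $|A_i|$ are upper semicontinuous. The quantity $W+|A|$ is lower semicontinuous, because it measures the points whose closed $d$-disc lies in the open set $A^{2r}$. The limit is therefore a maximizer.

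Choose a maximizer whose $W$ exceeds the infimum over all maximizers by less than $\pi r^2$.

**Step 2: the set $E=A\cup Y$ satisfies the hypothesis of Lemma 6.** Suppose not. Then, for some cluster $C$, the set $E\setminus C$ meets two components of $\mathbb R^2\setminus C$, at least one of them bounded. Let $S$ be its part in that bounded component, and let $T$ be the rest.

A segment from $S$ to $T$ passes within $r$ of a point of the core of $C$. That point is at least $2r$ from both ends, so
$$
\operatorname{dist}(S,T)\ge2\sqrt3\,r.
$$

Let $A'=A\cap S$, with its colors. If $x\in\Omega(A')$, the closed $d$-disc about $x$ lies in $(A')^{2r}$. Hence $\operatorname{dist}(x,T)\ge d+(2\sqrt3-2)r=2r$, and
$$
\Omega(A')\subset\Omega(A)\setminus T^{2r}.\tag{9}
$$

We now define a second configuration $A''$.

- *The core of $C$ lies in $Y$.* Let $A''=A\cap T$. Every core in $Y$ has a point at distance exactly $2r$ from $A$, so both $A'$ and $A''$ are nonempty. Also $\Omega(A'')\subset\Omega(A)\cap T^{2r}$.
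- *The core of $C$ has color $i$.* Take $A\cap T$ and add the compact set $\mathbb R^2\setminus T^{2r}$ to color $i$. The added set contains the core of $C$, and $Y\cap T$ stays at distance at least $2r$ from $A''$. Points of $T^{2r}$ are farther than $d$ from $S$. So again $\Omega(A'')\subset\Omega(A)\cap T^{2r}$.

If $A'\ne\emptyset$, then $W'+W''\le W$ by (9), and $V'+V''\ge V$ by subadditivity. Both configurations must then be maximizers. But $W''\le W-\pi r^2$, contrary to our choice.

If $A'=\emptyset$, we are in the second case, with $S\subset Y$ and $V''\ge V$. The points whose distance from $S$ lies in $(d,r)$ belong to $\Omega(A)\setminus T^{2r}$. Thus $W''<W$, contrary to maximality.

**Step 3: $W$ is bounded below by boundary length.** For each cluster $C$ whose core lies in $A$, enlarge the core to
$$
A_C=\{x:\operatorname{dist}(x,Z_C)\ge r\}.
$$
The sets $\widehat C$ are disjoint, so this preserves separation and leaves $Y$ unchanged. The result is still a maximizer, and we call it $A$. We keep the sets $\widehat C$ and $Z$ from Step 2, and estimate three disjoint parts of $\Omega(A)$.

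*The collars $\widehat C\setminus A_C$.* Each such $\widehat C$ is a bounded simply connected domain. Let $g$ be its function in Sz.-Nagy's theorem. Lemma 5 applies to $\partial A_C$ with $R=r$, and shows that the left derivative satisfies $g'_-(r)\ge\mathcal H(\partial A_C)$. By concavity, $g(r)+\pi r^2\ge r\big(g'_-(r)+2\pi r\big)$. Hence
$$
|\widehat C\setminus A_C|\ge r\mathcal H(\partial A_C)+\pi r^2.
$$

*The set $Z$.* Lemma 6 bounds its area.

*The layer $\{d<\operatorname{dist}(\cdot,Y)<r\}$.* Let $F_Y=\{x\in A:\operatorname{dist}(x,Y)=2r\}$ and $F_1=A\cap\partial\operatorname{conv}A$, a subset of $F_Y$. For $r<u<2r-d$, consider the points $x+u\nu$ with $x\in F_Y$, $|\nu|=1$ and $x+2r\nu\in Y$. Each is at distance $2r-u$ from $Y$ and has $x$ as its unique nearest point in $A$.

By Lemma 5, those with $x\notin F_1$ have length at least $(1-\frac u{2r})\mathcal H(F_Y\setminus F_1)$.

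Now take those with $x\in F_1$ and $\nu$ an outer normal of $\operatorname{conv}A$ at $x$. The nearest-point projection $\Pi$ to $\operatorname{conv}A$ maps them onto $F_1$, and $\mathrm{id}-\Pi$ maps them onto a circle of radius $u$. Both maps are $1$-Lipschitz. So these points have length at least $\frac12\mathcal H(F_1)+\pi u$.

The level set therefore has length at least $(1-\frac u{2r})\mathcal H(F_Y)+\pi u$. Integrating over $u$, the layer has area at least
$$
\frac{16\sqrt3-27}4\,r\mathcal H(F_Y)+1.79r^2\ \ge\ \eta r\mathcal H(F_Y)+(2\sqrt3-\pi)r^2.
$$

Let $N'$ be the number of nonempty colors. At least $N'$ clusters have their core in $A$. Adding the three estimates gives
$$
W\ge c^2r^2N'+r\big(\mathcal H(\partial A)+\eta\mathcal H(F_Y)\big).\tag{10}
$$

**Step 4: pieces and nodes.** The components of the interior of $A$ are called *pieces*. By (10), $\partial A$ has finite length, so the pieces carry all the area of $A$.

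The complement of $A_C$ is connected and unbounded. Hence $A_C$ contains the inside of every Jordan curve that it contains. It follows that each piece $Q$ is simply connected. Its boundary is a continuum of finite length, and is therefore locally connected. By Carathéodory's theorem, a Riemann map onto $Q$ extends continuously to the circle.

This extension is injective. Otherwise two radii would map to a Jordan curve whose inside lies in $Q$. The map would then be constant on an arc of the circle, which is impossible. So $Q$ is a rectifiable Jordan domain.

The closures of two pieces share at most one point. If they shared two, the inside of a Jordan curve through both pieces would join them within the interior of $A$.

Call a piece *large* if its area is at least $1/64$, and *small* otherwise. Let $P_{\rm sm}$ and $a_{\rm sm}$ be the total perimeter and area of the small pieces. By isoperimetry,
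$$
\kappa a_{\rm sm}\le\frac{\kappa}{16\sqrt\pi}P_{\rm sm}\le0.15P_{\rm sm}.\tag{11}
$$

Take the closures of the large pieces as nodes. If $\sigma=0.36$, also take one point node from each nonempty color that has no large piece.

**Step 5: small pieces control the boundary that has no contact.** Consider the boundaries of the large pieces in colors with $|A_i|<2$. Let $F$ be the set of their points that are farther than $2r$ from $Y$ and from all nodes of other colors. We claim that
$$
\eta\mathcal H(F)\le0.8P_{\rm sm}.\tag{12}
$$

For small $t>0$, let $F_t\subset F$ be the set where these distances exceed $2r+2t$. Form a new configuration, color by color:

- keep the nodes;
- in each small piece, keep the points at distance at least $t$ from its boundary;
- add the closed $t$-neighborhood of $F_t\cap A_i$ to color $i$.

The retained parts of small pieces are at least $2r+t$ from the old sets of other colors. So the new family is $2r$-separated. It also stays at distance at least $2r$ from $Y$. A color can disappear only if $\sigma<0.36$, and in that case $v(0)=0$.

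By Lemma 5, color $i$ gains area at least $g_i=t(1-t/r)\mathcal H(F_t\cap A_i)$. By Sz.-Nagy's bound, the total area lost is at most $tP_{\rm sm}$. The slope of $v$ is at least $0.9r$ on $[0,2]$ and at most $\kappa r$ everywhere. For small $t$, maximality therefore gives
$$
V+0.9r\sum_ig_i-\kappa rtP_{\rm sm}\le\lambda\Big(W-\sum_ig_i+tP_{\rm sm}\Big).
$$
Since $V=\lambda W$, letting $t\to0$ yields
$$
\mathcal H(F)\le\frac{\lambda+\kappa r}{\lambda+0.9r}P_{\rm sm}\le\frac\kappa{0.9}P_{\rm sm}.
$$
This proves (12).

**Step 6: summation.** Mark arcs on the nodes by Lemma 4. Let $\sum'$ run over the large pieces in colors with $|A_i|<2$. An unmarked boundary point of such a piece lies in $F_Y$, lies in $F$, or is a contact point. Hence
$$
\textstyle\sum'P_0(Q)\le\mathcal H(F_Y)+\mathcal H(F)+\delta.
$$
The perimeters of all pieces sum to at most $\mathcal H(\partial A)$. Combining this with (11), (12) and the two inequalities of Lemma 4 gives
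$$
\mathcal H(\partial A)+\eta\mathcal H(F_Y)+\delta\ \ge\ \sum_{Q\text{ large}}\Phi(Q)+\eta{\sum}'P_0(Q)+\kappa a_{\rm sm}-0.36\,\#\{\text{point nodes}\}.
$$
Each nonempty color contributes at least $h(|A_i|)$ to the right side.

- If it has no large piece, it contributes at least $\kappa|A_i|-\sigma\ge h(|A_i|)$.
- If it has a large piece and $|A_i|<2$, use Lemma 3(ii). Since $h_0$ is subadditive and $\kappa a\ge h_0(a)$, it contributes at least $h_0(|A_i|)\ge h(|A_i|)$.
- If it has a large piece and $|A_i|\ge2$, put $\bar h=2c+0.9$. On $[1/64,2]$ we have $2\sqrt{\pi a}-0.36\ge\bar ha/2$, by concavity and the two endpoint values. So Lemma 3(i) gives $\Phi(Q)\ge\frac{\bar h}2\min(|Q|,2)$. As $\kappa\ge\bar h/2$, the color contributes at least $\bar h=h(|A_i|)$.

Let $\delta\to0$ and substitute in (10). This gives $W\ge V$, contradicting $\lambda>1$. Theorem 2 is proved. ∎

## C Proofs of the explicit formulas

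**Proof of Corollary 2.** Take an $s$-separated family in $[0,R]^2$ with areas at most $1$, and repeat it $n^2$ times with period $R+s$. Theorem 2 gives
$$
\big(n(R+s)+s\big)^2\ge(1+cs/2)^2n^2|A|.
$$
Letting $n\to\infty$ shows $\psi_2(s)\ge1-(1+cs/2)^{-2}$.

For equality, tile the plane by regular hexagons of inradius $1/c+s/2$. Shrink each about its center to unit area, and keep those inside a large square.

For $z\sim\mathcal N(0,I_2)$, the variable $2\pi f(z)$ is uniform on $(0,1)$. The expectation in Theorem 1 is therefore
$$
1-\int_0^1\frac{du}{(1+b\sqrt u)^2}=1-\Psi(b).\qquad∎
$$

**Proof of Theorem 3.** Put $b_0^2=\sqrt3t^2/(4\pi)$. The function $x^2\Psi(x)$ increases strictly from $0$ to $\infty$, so $b^2\Psi(b)=b_0^2$ has a unique solution. Let $\alpha_*=\Psi(b)$. Then $\Psi(b_0/\sqrt\alpha)-\alpha$ is positive for $0<\alpha<\alpha_*$ and negative for $\alpha>\alpha_*$.

Suppose some precision at least $\alpha>\alpha_*$ is attained for infinitely many $K$. Trim each preimage to mass $\mu=\alpha/K$. Lemma 1 and Corollary 2 give $\alpha\le\Psi(b_0/\sqrt\alpha)$, a contradiction.

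Now let $0<\alpha<\alpha_*$ and $\mu=\alpha/K$. Fix finitely many grid squares of side $R$. Fill each with a honeycomb of whole hexagons of area $\mu/f_R^-$, at distance $\varepsilon$ from each other and at least $\varepsilon/2$ from the boundary of the square. Each hexagon has latent mass at least $\mu$.

As $K\to\infty$, the number of hexagons times $\mu$ tends to the integral over these squares of
$$
f_R^-\Big(1+\frac{ct}2\sqrt{f_R^-/\alpha}\Big)^{-2}.
$$
For small $R$ and enough squares, this integral is arbitrarily close to $\Psi(b_0/\sqrt\alpha)>\alpha$. So there are eventually at least $K$ hexagons. Keep $K$ of them, trim each to mass $\mu$, and apply the construction in Lemma 1. ∎

**Proof of Theorem 4.** Let $J(x)=1-\Psi(b\sqrt x)$, with $J(0)=0$. The derivative of $x/(1+a\sqrt x)^2$ is $(1+a\sqrt x)^{-3}$, which decreases. By the integral formula for $\Psi$, the function $xJ(x)$ is therefore convex. Lemma 2 gives $J(x)\ge xJ(1)$ for $x\le1$.

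The $j$-th member gives mass at most $\mu/w_j$ to each class. If $w_j\ge\sqrt{\mu/m}$, this is at most $\sqrt{m\mu}$, which tends to $0$. By Corollary 2, such a member leaves the data with probability at least $(1-o(1))J(mw_j)$, uniformly in $j$.

These members have total weight $w\ge1-\sqrt{m\mu}$. Replace the other weights by zero and apply Jensen's inequality to the $m$ numbers $mw_j$. The error of the ensemble is at least
$$
(1-o(1))\,wJ(w)\ge(1-o(1))\,w^2J(1)=(1-o(1))\big(1-\Psi(b)\big).
$$

For the upper bound, take a nearly optimal generator and data set for $\operatorname{err}(\varepsilon,m\mu)$. Place $m$ copies in parallel hyperplanes at distance $\Delta$ from one to the next, and give them equal weights. Each class receives mass at most $\mu$, and Corollary 2 gives the stated error. ∎
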